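# Subset Selection Under Quality Constraints With Lead Times: A Tight Loss, Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In every round, a planner buys from a subset of $n$ agents whose average quality must reach a threshold in each of $d$ attributes. A selected agent is unavailable until its lead time has passed. A linear program (LP) bounds the planner's utility by imposing both requirements only on average over time. We determine the cost of imposing them in every round.

When qualities are known and the thresholds can be met with a constant margin, our algorithm BSS satisfies all constraints and earns the LP value minus $O(d^{2/3}\log^3 2d)$ in every round. This loss does not depend on the number of agents, their lead times or the horizon. We prove a lower bound of $\Omega(d^{2/3}/\log^{4/3}d)$, so the exponent $2/3$ is optimal. Without lead times, the loss is $O(\sqrt d)$.

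For unknown qualities, we give a semi-bandit algorithm, BSS-UCB. With high probability, it never violates a constraint after $O(\ln T)$ initial rounds, and learning adds only $\tilde O(\sqrt T)$ to its total loss over $T$ rounds.

## 1 Introduction

A cooperative that blends the produce of its members can accept cheap, weak lots as long as stronger lots arrive on the same day. Deva, Abhishek and Gujar [10] modeled this as subset selection under an average quality constraint, with both known and unknown qualities. Their agents can supply in every round. Among their open directions is the case where an agent needs a *lead time* before it can supply again.

Lead times couple the rounds. The planner would like to buy from each useful agent as soon as it is ready. However, agents with different lead times drift in and out of step, so some rounds have a surplus of quality and others a deficit. With independent random starting times and about $\kappa$ purchases per round, these fluctuations have order $\sqrt\kappa$. Correcting them means making agents wait, which loses supply. The difficulty grows when several attributes, such as purity and moisture, must be controlled together.

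We show that the necessary loss does not grow with the market at all, and we find how it grows with the number of attributes.

Our contributions are the following:

- We prove a balancing theorem for agents with arbitrary lead times and signed vector weights. Any fractional plan can be followed within $O(d^{2/3}\log^3 2d)$ in every coordinate and every round (Theorem 1).
- We use it to design BSS, which meets the quality constraints exactly and has a bounded loss in every round (Theorem 2). For the single constraint of [10] and a fixed margin, the loss is a constant.
- We design BSS-UCB for unknown qualities. After an exploration phase, it meets the constraints with no tolerance parameter and no separation assumption (Theorems 7 and 8).
- We construct instances on which every schedule loses $\Omega(d^{2/3}/\log^{4/3}d)$ per round against the LP, even on average over time (Theorem 9).

Section 2 reviews earlier work. Section 3 gives the model and treats known qualities, and Section 4 proves the balancing theorem. Section 5 treats unknown qualities, Section 6 proves the lower bound, and Section 7 concludes.

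## 2 Related Work

Per-round quality constraints with learned qualities were studied by Jain et al. [12] and by Deva et al. [10], both without lead times. Our learning algorithm combines pessimistic constraints with an enlarged optimistic bonus, an idea we take from Pacchiano et al. [16].

Arms that become unavailable after use are known as *blocking bandits*. A $(1-1/e)$-approximation is known for one play per round [7] and for matroid constraints [17]. The closest model to ours is that of Atsidakou et al. [2], who allow general feasible families. Given an exact oracle, they obtain a $1/2$-approximation for families closed under taking subsets. Without that closure, they show that no constant factor is possible in general unless P = NP. The average quality constraint lacks this closure, since removing a good agent can break it.

For a limit of $k$ plays per round, Simchi-Levi et al. [20] and Papadigenopoulos et al. [18] obtain a $1-O(1/\sqrt k)$ approximation with general recovering rewards. This permits a loss of order $\sqrt k$ per round, and [20] shows that the ratio is nearly tight for purely periodic policies. In windows scheduling, where gaps are bounded from above, Bar-Noy and Ladner [6] need logarithmically many extra channels. In these problems each selection uses one unit of a single resource. In ours, agents have different, signed effects on several constraints and cannot simply replace one another.

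Our proofs use discrepancy theory [4, 13, 21], barycentric spanners [3] and the improved sunflower lemma [1, 8]. Using sunflowers to find disjoint sets with equal sums goes back to Erdős and Sárközy [11]. Lemma 5 uses the extreme-point method of Beck and Fiala [9].

## 3 Subset Selection With Known Qualities and Lead Times

### 3.1 Model and Notations

1. There are $n$ agents and $T$ rounds. A selected agent supplies one unit. As in [10], a larger capacity is represented by several agents.
2. Agent $i$ has expected quality $q_i\in[0,1]^d$, cost $c_i\in[0,1]$ and integer lead time $D_i\ge1$.
3. Its unit has utility $r_i=\langle R,q_i\rangle-c_i\in[-1,1]$, where $R\ge0$ and $\|R\|_1\le1$. We write $r(S)=\sum_{i\in S}r_i$.
4. A schedule $S^1,\dots,S^T$ is *admissible* if any two selections of agent $i$ are at least $D_i$ rounds apart.
5. Given thresholds $\alpha\in[0,1]^d$, a set $S$ satisfies the *quality constraint* (QC) if $\sum_{i\in S}(q_i-\alpha)\ge0$. Vector inequalities are coordinatewise, and the empty set is allowed.
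6. The supply rate is $\kappa=\sum_i1/D_i$, and $D_{\max}=\max_iD_i$.

The model of [10] has $d=1$ and all $D_i=1$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

### 3.2 Linear Program (LP)

Let $X=\prod_i[0,1/D_i]$ be the set of purchase rates, and define

$$V=\max\Big\{\sum_i r_ix_i:\ x\in X,\ \sum_i x_i(q_i-\alpha)\ge0\Big\}.\tag{1}$$

Let OPT be the largest total utility of an admissible schedule that always satisfies QC. Dividing its selection counts by $T+D_{\max}$ gives a feasible point of (1). Hence $\mathrm{OPT}\le(T+D_{\max})V$.

**Definition 1.** An instance has *margin* $\gamma\in(0,1]$ if some $x^\circ\in X$ satisfies $\sum_ix_i^\circ(q_i-\alpha)\ge\gamma\kappa\mathbf 1$.

### 3.3 Balanced Subset Selection (BSS)

BSS rests on the following theorem, proved in Section 4.

**Theorem 1.** *There is a function $C(d)=O(d^{2/3}\log^3 2d)$ with the following property. For all lead times, all weights $w_i\in[-1,1]^d$, all $x\in X$ and all $T$, some admissible schedule satisfies*

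$$\Big\|\sum_{i\in S^t}w_i-\sum_ix_iw_i\Big\|_\infty\le C(d)\qquad\text{for every }t\le T.$$

*For fixed $d$, it can be found in expected time polynomial in the input size, $T$ and $D_{\max}$.*

With $C=C(d+1)$, BSS has three steps:

1. If $\gamma\kappa<C$, select nobody.
2. Otherwise, solve (1) with right-hand side $C\mathbf 1$ in place of $0$.
3. Schedule the solution by Theorem 1, using $w_i=(q_i-\alpha,\ r_i)$.

**Theorem 2.** *On an instance with margin $\gamma$, every set selected by BSS satisfies QC and has utility at least $V-2C/\gamma$.*

*Proof.* In Step 1, $V\le\kappa<C/\gamma$. Otherwise, let $x^\star$ solve (1) and put $\theta=C/(\gamma\kappa)$. The point $(1-\theta)x^\star+\theta x^\circ$ is feasible in Step 2 and has value at least $V-\theta\kappa=V-C/\gamma$. Step 3 changes each quality surplus and the utility by at most $C$. ∎

The factor $1/\gamma$ is needed already for $d=1$. Take $R=1$, $\alpha=1/2$, one agent with $(q,c,D)=(1,1,3)$, and $2k$ agents with $(q,c,D)=(\frac12-\frac1{6k},0,2)$. The LP buys $k$ weak units per round, while a schedule buys at most $2k$ in any three consecutive rounds. The long-run loss is $\Omega(k)$, and the margin is $\Theta(1/k)$.

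If all $D_i=1$, one can round $x$ once by Spencer's theorem [13, 21] and lose only $O(\sqrt d/\gamma)$. Section 6 shows that lead times rule this out.

## 4 Constructing the Balanced Schedule

The *load* of a round is the total weight selected in it. A *class* consists of the agents with a given lead time. For a power of two $D$, *octave* $D$ consists of the agents with $D\le D_i<2D$, so it has at most $D$ classes.

We give two constructions for an octave. The first has the right dependence on $d$. The second has an error that decays with $D$, which lets us sum over all octaves.

### 4.1 Rounding

Banaszczyk [4] proved that any vectors in $\mathbb R^m$ of Euclidean norm at most $1$ have a signed sum of $\ell_\infty$ norm $O(\sqrt{\log 2m})$. Such signs can be found in randomized polynomial time [5]. The bitwise rounding of [13] gives the following standard consequence.

**Lemma 3.** *Let $Z_1,\dots,Z_r$ be random vectors in $\mathbb R^m$, each with a finite support of Euclidean diameter at most $\sigma$. There are points $z_v$ in these supports with $\|\sum_v(z_v-\mathbb EZ_v)\|_\infty=O(\sigma\sqrt{\log 2m})$.*

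*Proof.* At an arbitrarily small cost, assume all probabilities are multiples of $2^{-K}$. Proceed through $k=K,\dots,1$. In each variable, an even number of outcomes have probability equal to an odd multiple of $2^{-k}$. Pair them up, and move probability $2^{-k}$ within each pair. Choose the directions by applying Banaszczyk's theorem to the differences of all the pairs.

The probabilities become multiples of $2^{-k+1}$, and the total mean moves by $O(2^{-k}\sigma\sqrt{\log 2m})$. Summing over $k$ proves the claim. ∎

### 4.2 Short Lead Times

**Lemma 4.** *Let $H=\log_2(2dD)$. The agents of octave $D$ have an admissible schedule whose load is within $O(d^{2/3}H^2)$ of $\sum_iw_i/D_i$ in every round.*

*Proof.* For $D=1$, select everybody in every round. Now let $D=2^J\ge2$.

**Step 1: scheduling most agents periodically.** The sunflower lemma [1, 8] states that, for an absolute constant $A$ and all $P,k\ge2$, any family of more than $(AP\log k)^k$ sets of size $k$ contains $P$ sets whose pairwise intersections are all equal. Removing this common core leaves $P$ disjoint, nonempty *petals*.

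Consider a class with lead time $P$. Put $\eta=1/(dD^2)$, and choose $k=O(dH)$, $k\geq 2$, with $2^k>(2k/\eta+1)^d$. Any $2k\lceil AP\log k\rceil$ agents have at least $2^k(AP\log k)^k$ subsets of size $k$. More than $(AP\log k)^k$ of these subsets have their total weights in one cube of side $\eta$. We therefore obtain $P$ petals whose total weights differ by at most $\eta$ in each coordinate. Call them a *bundle*, and remove bundles until only $O(dDH^2)$ agents of the class remain.

Schedule the petals of each bundle cyclically, one per round. The deviations from the bundle's mean load form a vector in $\mathbb R^{Pd}$ of norm at most $\eta\sqrt{Pd}$. This vector has mean zero under a uniform cyclic shift. By Lemma 3, we can choose the shifts so that all bundles of the class together have error $O(\eta\sqrt{PdH})$. Over all classes, this is $O(1)$.

**Step 2: letting the other agents drift.** Put $\ell=\lceil d^{1/3}H\rceil$. A remaining agent with lead time $P$ is selected at the times

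$$t_\nu=\theta+\nu P+\sum_{j=0}^{J-1}2^j\Big(\Big\lfloor\frac{\nu}{\ell2^j}\Big\rfloor+b_{j,\lfloor\nu/(\ell2^j)\rfloor}\Big)+\Big(P\Big\lfloor\frac{\nu}{\ell D}\Big\rfloor+u_{\lfloor\nu/(\ell D)\rfloor}\Big),\qquad\nu\in\mathbb Z.$$

Each agent has its own offset $\theta$, bits $b_{j,a}\in\{0,1\}$ and shifts $u_a\in\{0,\dots,P-1\}$. Every bracket is nondecreasing in $\nu$. Thus every choice of these variables is admissible.

Let $t^0_\nu$ be the value of $t_\nu$ when all bits and shifts are zero. The intervals $[t_\nu^0,t^0_\nu+P)$ are disjoint. Call a round outside them a *gap* of the agent. The gaps repeat with period $\ell DP+JD+P$ and have density at most $(J+2)/(\ell D)$.

Choose the offsets in a class independently and uniformly modulo this period. A Chernoff bound and a union bound over one period give offsets for which every round is a gap of only $O(dH^3/\ell+H)$ agents of the class. Fix such offsets.

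Now let the bits and shifts be independent and uniform. Then $t_\nu-t^0_\nu$ is distributed as $u+\xi$, where $u$ and $\xi$ are independent and uniform on $\{0,\dots,P-1\}$ and $\{0,\dots,D-1\}$. The agent is therefore selected in round $t$ with probability

$$\frac1P\Pr(t-\xi\text{ is not a gap}).$$

There are at most $D$ classes, each with $P\ge D$. Hence the expected load of the remaining agents is within $O(dH^3/\ell+H)$ of their target in every round.

**Step 3: fixing the variables.** We use stages $j=J,J-1,\dots,0$. Stage $J$ fixes the shifts, and stage $j<J$ fixes the bits $b_{j,a}$.

A variable of stage $j$ governs $\ell2^j$ consecutive selections of one agent $i$, and each selection is governed by exactly one such variable. Given its value and the earlier stages, each of these selections is uniform on an interval of $2^j$ rounds. The intervals are disjoint, because their left ends are at least $P\ge2^j$ apart. So the variable's contribution to the conditional expected loads, as a vector indexed by rounds and coordinates, has squared norm

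$$\ell2^j\cdot2^j\cdot2^{-2j}\|w_i\|_2^2\le\ell d.$$

All possible contributions of one variable lie in an interval of $W=O(\ell D^2)$ rounds. Cut time into blocks of length $W$, and group the variables by the block in which their interval starts. Apply Lemma 3 to each group, in dimension $2Wd$. A round meets at most two groups, so the stage changes its expected load by $O(\sqrt{\ell dH})$.

There are at most $H$ stages. The final error is $O(dH^3/\ell+\sqrt{\ell d}\,H^{3/2})=O(d^{2/3}H^2)$. ∎

### 4.3 Long Lead Times

For long lead times, we use a small share of the agents to absorb the fluctuations of the others. We first show how to keep those fluctuations small.

**Lemma 5.** *Given weights $w_i\in\mathbb R^d$ and an integer $P$, there are distributions $\pi_i$ on $\{0,\dots,P-1\}$ such that:*

1. *$\sum_i\pi_i(a)w_i=\frac1P\sum_iw_i$ for every $a$;*
2. *at most $dP$ of them are not point masses;*
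3. *for each cut between consecutive values, at most $d\lceil\log_2P\rceil$ of them have mass on both sides.*

*Proof.* The case $P=1$ is trivial. Otherwise, split the values into a left part of size $P'=\lfloor P/2\rfloor$ and a right part. Take an extreme point of

$$\Big\{y:\ 0\le y_i\le1,\ \sum_iy_iw_i=\frac{P'}P\sum_iw_i\Big\}.$$

It has at most $d$ fractional coordinates. A fractional agent spreads mass $y_i$ uniformly on the left and $1-y_i$ uniformly on the right. Recurse on the left with the agents having $y_i=1$, and on the right with those having $y_i=0$.

Property 1 follows by induction. There are $P-1$ splits, and at most $\lceil\log_2P\rceil$ of the split intervals straddle a given cut. ∎

**Definition 2.** A *job* consists of an agent, a dyadic *window* $[a2^j,(a+1)2^j)$, and a probability distribution on the window. If $j\ge1$, the distribution is constant on each half. A *fractional schedule* is a family of jobs in which the windows of agent $i$ are at distance at least $D_i$ from each other. Its load in round $t$ is the sum of the jobs' weights times their probabilities at $t$.

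**Lemma 6.** *There is an absolute constant $A_0$ such that, if $D\ge(A_0d)^{60}$, the agents of octave $D$ have a fractional schedule whose load is within $O(D^{-1/120})$ of $\sum_iw_i/D_i$ in every round $t\le T$.*

*Proof.* Throughout, $D$ is sufficiently large and $d\le D^{1/60}$. Put $J=\lfloor\frac34\log_2D\rfloor$.

**Step 1: levels.** A *spanner* of a set of agents is a subset with linearly independent weights that express every weight in the set using coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum volume is a spanner [3].

For $j=J,\dots,1$, repeat the following $F_j=\lceil D^{8/5}2^{-j/2}\rceil$ times: remove a spanner of the remaining agents and put it in *level* $j$. Spanners may be empty. The agents left at the end form level $0$. The positive levels contain $n_+\le5dD^{8/5}$ agents in total. Let $B_j$ be a spanner of the agents of levels at most $j$.

**Step 2: random windows.** An agent of level $j$ uses windows of length $s=2^j$. Its period is $P_i=D_i$ if $j=0$, and $P_i=s(\lceil D_i/s\rceil+1)$ otherwise. In both cases,

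$$D_i+s-1\le P_i\le D_i+2s\le3D.$$

Cut time into cycles $[aP_i,(a+1)P_i)$, and each cycle into windows. A *phase* specifies which window of a cycle holds the agent's job. Phases are uniform in positive levels. In level $0$, their distributions come from Lemma 5, applied to each class.

At most $2dD^2+n_+\le D^3$ agents have a random phase. Number them $0,1,2,\dots$. Agent number $a$ draws a fresh, independent phase at the first cycle start at or after each round congruent to $8Da$ modulo $8D^4$. It keeps that phase until its next draw. Delete its job in the first cycle after each draw.

The surviving windows are separated as Definition 2 requires. Each deleted job lies within $6D$ rounds after its own multiple of $8D$. Hence an interval of length at most $D$ meets at most one deleted job.

**Step 3: two likely events.** Let $I$ be a dyadic interval of length $s=2^j$, where $0\le j\le J$. Let $Y(I)$ be the total weight of the surviving jobs of levels at most $j$ with windows in $I$. Let $\mu_j$ be the sum of $w_i/P_i$ over these levels. Consider the following events.

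- **(E1)** All coefficients of $Y(I)-s\mu_j$ in the basis $B_j$ have absolute value at most $\beta_j=\sqrt{d(D+D^{3/5}s)}\,\ln^2D$.
- **(E2)** If $j\ge1$, then for every linear functional $\varphi$ with $\max_{i\in B_{j-1}}|\varphi(w_i)|=1$, the surviving level-$j$ jobs with window $I$ satisfy $\sum|\varphi(w_i)|\ge D^{3/5}\sqrt s/(7d)$.

Consider (E1) before deletions. Each coefficient is a sum of independent centered terms, one per agent, each bounded by $2$. For a level-$0$ agent, the number of jobs in $I$ is random only if its phase distribution straddles a cut made by one of the two ends of $I$. By Lemma 5, these agents contribute variance $O(dD\log D)$. Every other agent contributes $O(s/D)$, for a total of $O(dD^{3/5}s)$. Deletions change a coefficient by at most $1$. By Bernstein's inequality, (E1) fails with probability at most $e^{-\ln^2D}$.

For (E2), each of the $F_j$ spanners in level $j$ expresses all weights of $B_{j-1}$. So each contains an agent with $|\varphi(w_i)|\ge1/d$. Let $U_\varphi$ be the set of all such agents in level $j$.

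Before deletions, the members of $U_\varphi$ have a job in $I$ independently, each with probability at least $s/(3D)$. By a Chernoff bound, at least $D^{3/5}\sqrt s/6$ of them do, except with probability $e^{-D^{3/5}/24}$. At most one job is deleted. The sets $U_\varphi$ are determined by the faces of an arrangement of at most $2n_+$ hyperplanes in $\mathbb R^d$, so there are at most $(4n_++1)^d$ of them. A union bound shows that (E2) also fails with probability at most $e^{-\ln^2D}$.

Call a dyadic interval of length $2^J$ *bad* if (E1) or (E2) fails on one of its dyadic subintervals, including itself. This has probability $p=O(De^{-\ln^2D})$. Each draw is used for $O(D^4)$ rounds, so a bad event shares draws with at most $\Gamma=O(D^4)$ others. Since $ep(\Gamma+1)\le1$, the Lovász Local Lemma gives draws for which no interval meeting $[1,T]$ is bad. The Moser–Tardos algorithm [15] finds them in expected polynomial time. Fix these draws.

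**Step 4: flattening the load.** We choose the jobs' distributions by induction on $j$. The invariant is that levels at most $j$ put load exactly $Y(I)/2^j$ on every round of each dyadic interval $I$ of length $2^j$ under consideration. This holds for $j=0$.

Let $I$ have length $s=2^j\ge2$ and halves $I',I''$. Put $\Delta=Y(I')-Y(I'')$. For $\varphi$ normalized as in (E2), event (E1) on the two halves gives

$$|\varphi(\Delta)|\le2d\beta_{j-1}\le2d\sqrt{2dDs}\,\ln^2D\le\frac{D^{3/5}\sqrt s}{7d}.$$

If $\varphi$ vanishes on the weights of $B_{j-1}$, then $\varphi(\Delta)=0$. Thus every linear functional satisfies $|\varphi(\Delta)|\le\sum|\varphi(w_i)|$, where the sum is over the level-$j$ jobs with window $I$. By the separating hyperplane theorem, $\Delta=\sum\lambda_iw_i$ for some $\lambda_i\in[-1,1]$.

Give job $i$ mass $(1-\lambda_i)/2$ on $I'$ and $(1+\lambda_i)/2$ on $I''$. The halves now have equal loads, which proves the invariant.

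**Step 5: the remaining error.** By (E1) at level $J$, the load of every round differs from $\mu_J$ by at most

$$d\beta_J/2^J=O(d^{3/2}D^{-3/40}\ln^2D).$$

The longer periods contribute

$$\Big\|\mu_J-\sum_i\frac{w_i}{D_i}\Big\|_\infty\le\sum_{j=1}^JdF_j\frac{2^{j+1}}{D^2}=O(dD^{-1/40}).$$

Both terms are $O(D^{-1/120})$. ∎

### 4.4 Proof of Theorem 1

First apply Lemma 3 to the variables that equal $w_i/D_i$ with probability $D_ix_i$ and $0$ otherwise. At a cost of $O(\sqrt{d\log2d})$, we may assume $x_i\in\{0,1/D_i\}$. Discard the agents with rate zero.

Use Lemma 4 on the $O(\log2d)$ octaves with $D<(A_0d)^{60}$. Their total error is $O(d^{2/3}\log^32d)$. Use Lemma 6 on the others. Their errors form a geometric series with sum $O(1)$.

It remains to round the jobs. Treat all octaves together, and process window lengths $s\ge2$ in decreasing order. For each dyadic interval $I$ of length $s$, apply Lemma 3 to the vectors $w_i\mathbf 1\{\text{the job falls in the left half}\}$ of the jobs with window $I$. This assigns each job to a half, on which we spread it uniformly. The load of each round changes by $O(\sqrt{d\log2d}/s)$.

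Summed over $s$, the change is $O(\sqrt{d\log2d})$. Every job ends at a single round of its original window, so the schedule is admissible.

For fixed $d$, the sunflower searches have bounded size and spanners can be found by enumeration. Event (E2) and the coefficients $\lambda_i$ are handled by linear programming. All steps therefore take expected polynomial time. ∎

## 5 Subset Selection With Unknown Qualities and Lead Times

### 5.1 Additional Notations

The planner now knows a margin $\gamma$ and all parameters except the qualities. Each selection of agent $i$ reveals an independent sample in $[0,1]^d$ with mean $q_i$.

Fix $\delta\in(0,1)$, and put $\Lambda=\ln(2ndT/\delta)$ and $C=C(d+1)$. For an agent with $m_i$ samples and empirical mean $\hat q_i$, define

$$q_i^-=\max\Big\{\hat q_i-\sqrt{\tfrac{\Lambda}{2m_i}}\,\mathbf 1,\ 0\Big\},\qquad e_i=\min\Big\{1,\sqrt{\tfrac{2\Lambda}{m_i}}\Big\},\qquad g_i=\langle R,q_i^-\rangle-c_i+\Big(1+\frac2\gamma\Big)e_i.$$

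Note that $|g_i|\le4/\gamma$. By Hoeffding's inequality, with probability at least $1-\delta$, all agents at all times satisfy

$$q_i^-\le q_i\le q_i^-+e_i\mathbf 1,\qquad r_i+\frac2\gamma e_i\le g_i\le r_i+\frac3\gamma e_i.\tag{2}$$

### 5.2 BSS-UCB

If $\gamma\kappa<4C$, the algorithm selects nobody. Otherwise, it selects every available agent during the first $\tau=\lceil32n\Lambda/(\gamma^2\kappa)\rceil$ rounds. It then repeats the following epoch:

1. Select nobody for $D_{\max}-1$ rounds, so that all agents become available.
2. Update $q_i^-,e_i,g_i$ and freeze them for the epoch.
3. Maximize $\sum_ig_ix_i$ over $x\in X$ subject to $\sum_ix_i(q_i^--\alpha)\ge C\mathbf 1$. If this is infeasible, stop buying.
4. Follow the schedule of Theorem 1 for $x$ and $w_i=(q_i^--\alpha,\ \gamma g_i/4)$ until some agent's sample count doubles.

### 5.3 Ensuring Quality Constraints

**Theorem 7.** *On the event (2), the program in Step 3 is always feasible and has value at least $V-2C/\gamma$. Moreover, every set selected after round $\tau$ satisfies QC.*

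*Proof.* After exploration, $m_i\ge\tau/D_i$. By the Cauchy–Schwarz inequality,

$$\sum_ie_i/D_i\le\sqrt{2\Lambda n\kappa/\tau}\le\gamma\kappa/4.$$

Under $q^-$, the point $x^\circ$ therefore has surplus at least $3\gamma\kappa/4\ge C+\gamma\kappa/2$ in every attribute. An optimum $x^\star$ of (1) has surplus at least $-\varepsilon$, where $\varepsilon=\sum_ie_ix_i^\star$.

Choose $\theta\in[0,1)$ with $\theta\gamma\kappa/2=(1-\theta)(\varepsilon+C)$. Then $(1-\theta)x^\star+\theta x^\circ$ has surplus at least $C$. By (2), its objective value is at least

$$V-\theta\kappa+\frac2\gamma(1-\theta)\varepsilon=V-(1-\theta)\frac{2C}\gamma.$$

Finally, Theorem 1 gives $\sum_{i\in S^t}(q_i-\alpha)\ge\sum_{i\in S^t}(q_i^--\alpha)\ge0$ throughout Step 4. ∎

### 5.4 Regret Analysis of BSS-UCB

**Theorem 8.** *With probability at least $1-\delta$,*

$$\max\{\mathrm{OPT},TV\}-\sum_{t=1}^Tr(S^t)\le\frac{6CT}\gamma+O\Big(\frac{\sqrt{n\kappa T\Lambda}}\gamma+\frac{n\Lambda}{\gamma^2}+n\kappa D_{\max}\log2T\Big).$$

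*Proof.* Since $\mathrm{OPT}\le TV+\kappa D_{\max}$, it suffices to compare with $TV$. If $\gamma\kappa<4C$, then $V<4C/\gamma$ and we are done.

Otherwise, assume (2). Exploration loses at most $2\tau\kappa+n=O(n\Lambda/\gamma^2)$. There are at most $1+n\log_2T$ epochs, and Step 1 loses at most $\kappa D_{\max}$ in each.

In Step 4, Theorems 1 and 7 give $\sum_{i\in S^t}g_i\ge V-6C/\gamma$. Hence

$$r(S^t)\ge V-\frac{6C}\gamma-\frac3\gamma\sum_{i\in S^t}e_i.$$

At an agent's $m$-th selection, the doubling rule ensures $e_i\le2\sqrt{\Lambda/m}$. There are at most $\kappa T+n$ selections in all. So the terms $e_i$ sum to at most $4\sqrt{\Lambda n(\kappa T+n)}$, and the bound follows. ∎

For fixed $d$ and $T\le n\kappa$, the linear term is dominated by the square-root term. For longer horizons, the next section shows that a linear term is unavoidable against $TV$.

## 6 Lower Bound on the Loss

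**Theorem 9.** *For every sufficiently large $d$, there is an instance with $d$ attributes and margin $1/4$ such that, for all $T\ge n$,*

$$\mathrm{OPT}\le T\Big(V-\Omega\big(d^{2/3}/\log^{4/3}d\big)\Big).$$

A schedule with a small loss must keep most agents exactly periodic for a long stretch. We show that there are too few such schedules to balance many random attributes. We use two known results.

- **Large sieve** [14], in dual form. If real numbers $\xi_a$ are at least $\rho$ apart modulo $1$, then over any $L$ consecutive integers $t$, $\sum_t|\sum_ay_ae^{2\pi\mathrm i\xi_at}|^2\le(L+\rho^{-1})\sum_a|y_a|^2$.
- **Small-ball inequality** [19]. If $v$ has independent uniform signs, then for any fixed nonzero matrix $G$ and vector $y$, $\Pr(\|Gv-y\|_2<\frac12\|G\|_F)\le2\exp(-\Omega(\|G\|_F^2/\|G\|^2))$. Here $\|G\|$ is the operator norm.

*Proof.* **Step 1: the instance.** Let $D$ be a large integer, and let $K=\Theta(D/\ln D)$ be the number of primes in $(D,2D]$. Put

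$$m=\lceil D^3\ln D\rceil,\quad M=Km=\Theta(D^4),\quad L=D^2,\quad E=\varepsilon D^2,\quad h=\lceil A_1m\ln D\rceil.$$

Here $\varepsilon$ is a small absolute constant and $A_1$ is a large one. There are three kinds of agents:

- For each prime $p\in(D,2D]$, a class of $mp$ *ordinary* agents has lead time $p$ and cost $0$. Their total number $n_0$ lies between $DM$ and $2DM$.
- There are $m$ *reference* agents with lead time $1$ and cost $1/2$.
- There are $M+m$ *premium* agents with lead time $1$ and cost $1$.

All thresholds are $1/2$, and we write each quality as $(1+\omega)/2$. Premium agents have $\omega=1$ in every attribute. For the other agents, the attributes are as follows:

- In the first attribute, everybody has $\omega=1$. We take $R=(1/2,0,\dots,0)$, so the three kinds have utilities $1/2$, $0$ and $-1/2$.
- For each $p$, one attribute has $\omega=-1$ on class $p$, $\omega=1$ on reference agents, and $\omega=0$ on other ordinary agents.
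- For each of $h$ independent uniform vectors $v\in\{\pm1\}^{n_0}$, two attributes have $\omega=v$ and $\omega=-v$ on ordinary agents. Both have $\omega=0$ on reference agents.

There are $1+K+2h=\Theta(D^3\ln^2D)$ attributes. Take the largest $D$ for which this number is at most $d$, and duplicate attributes to reach $d$. Then $E=\Theta(d^{2/3}/\log^{4/3}d)$. Since $\kappa=2(M+m)$, the premium agents give margin $1/4$.

By Hoeffding's inequality, all $h$ vectors satisfy $|\sum_iv_i/D_i|\le E$, except with probability $2he^{-E^2/(4m)}=o(1)$. The LP can then buy all ordinary and reference agents at full rate, together with $E$ premium units. Thus $V\ge(M-E)/2$.

If $z_t$ premium agents are selected in round $t$, QC implies

$$|S^t\cap\text{class }p|\le m+z_t\ \text{ for all }p,\qquad\Big|\sum_{\text{ordinary }i\in S^t}v_i\Big|\le z_t\ \text{ for all }v.\tag{3}$$

**Step 2: a nearly periodic stretch.** Suppose an admissible schedule satisfies QC and has utility at least $T(V-E/2)$. Call an ordinary agent *idle* in a round if it is available but not selected. Let $Q$ be the number of idle agent–round pairs.

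The schedule makes at most $TM+n_0-Q/(2D)$ ordinary selections. It follows that $Q/(2D)+\sum_tz_t\le2ET+n_0\le3ET$. By averaging over disjoint intervals, some interval of $L$ rounds contains at most $12ED^3$ idle pairs and has $\sum_tz_t\le6EL$.

Within this interval, call an ordinary agent *regular* if it is never idle. A regular agent of class $p$ is selected on exactly one residue class modulo $p$. Call a round *good* if $z_t\le60E$. At most $L/10$ rounds are not good.

For small $\varepsilon$, regular agents are selected at least $LM-n_0-12ED^4\ge4LM/5$ times. By (3), the rounds that are not good contain at most $LM/10+6KEL\le LM/5$ ordinary selections. We conclude that:

- **(P1)** Regular agents are selected at least $LM/2$ times in good rounds.
- **(P2)** Each good round contains at most $2m$ agents of each class.

A *pattern* records the ordinary agents' remaining waiting times at the start of the interval, the idle pairs, and the set of good rounds. Rounds are numbered from the start of the interval. A pattern determines all ordinary selections in the interval. The number of patterns is at most

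$$(2D)^{n_0}(n_0L+1)^{12ED^3}2^L=\exp(O(mKD\ln D)).\tag{4}$$

**Step 3: a fixed pattern rarely balances a random vector.** Fix a pattern satisfying (P1) and (P2). Define a matrix $B$ whose rows are the good rounds and whose columns are the regular agents selected in some good round, with entries

$$B_{ti}=\mathbf 1\{i\in S^t\}-1/D_i.$$

By (P1), $\|B\|_F^2\ge LM/8$.

To bound $\|B\|$, take any vector $y$ and write $(By)_t=\sum_pf_p(t)$, where $f_p$ is the contribution of class $p$. Each $f_p$ extends to a function with period $p$ and mean zero. It is therefore a combination of the frequencies $a/p$ with $1\le a<p$.

By (P2), at most $2m$ columns of class $p$ share a residue. By Parseval's identity and the Cauchy–Schwarz inequality, the squared magnitudes of the Fourier coefficients of $f_p$ sum to at most $(2m/p)\sum_{i\in\text{class }p}y_i^2$. The frequencies of all classes are at least $1/(4D^2)$ apart modulo $1$. The large sieve gives

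$$\|B\|^2\le(L+4D^2)\frac{2m}D=10Dm.$$

Let $\Pi$ be the orthogonal projection that annihilates constant vectors, and put $G=\Pi B$. Then $\|G\|\le\|B\|$ and $\|G\|_F^2\ge\|B\|_F^2-\|B\|^2\ge LM/9$. Hence $\|G\|_F^2/\|G\|^2\ge KD/90$.

Take one of the vectors $v$. Condition on its entries outside the columns of $B$, and let $v'$ be its remaining entries. The centering terms $1/D_i$ disappear under $\Pi$. So, if $v$ satisfies (3) in the good rounds, then for a fixed vector $y$,

$$\|Gv'-y\|_2\le60E\sqrt L<\tfrac12\|G\|_F.$$

The last inequality holds for small $\varepsilon$, since $M=\Theta(D^4)$. By the small-ball inequality, this event has probability $\exp(-\Omega(KD))$.

**Step 4: the union bound.** The pattern is consistent with all $h$ vectors with probability $\exp(-\Omega(hKD))$. For large $A_1$, this outweighs the count in (4). With probability $1-o(1)$, no pattern is consistent with them and the bound on $V$ holds. For such a choice of vectors, no schedule has utility $T(V-E/2)$ or more, for any $T\ge n$. ∎

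Theorems 2 and 9 together show that any function $C(d)$ satisfying Theorem 1 is $\Omega(d^{2/3}/\log^{4/3}d)$. The balancing theorem is therefore also tight up to logarithmic factors.

## 7 Conclusion and Future Work

We studied quality-constrained subset selection with lead times. At margin $1/4$, or any smaller constant margin, the worst-case loss per round against the LP is $d^{2/3}$ up to logarithmic factors in $d$. The upper bound holds for any number of agents and any lead times. It also survives unknown qualities, at an additional cost that is sublinear in $T$.

Several questions remain. Our constants are large, and a simpler scheduler for small $d$ would be useful in practice. Our running time is polynomial only for fixed $d$, and we do not know whether the exponent $2/3$ can be reached in time polynomial in $d$. The lower bound concerns the LP, so it leaves open how closely an efficient algorithm can approach OPT itself. Finally, one can ask whether a bounded loss remains possible when agents join and leave the market over time.
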